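# The worst-case error of the proximal point algorithm in complete geodesic spaces and the critical curvature −1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kajimura and Kimura estimated the error of the proximal point algorithm with the perturbation $\tanh t\sinh t$ in complete CAT($-1$) spaces. We determine the exact worst-case error for any number of steps, any positive parameters and any initial distance to a minimizer. For $\kappa\leqq0$, the same formula holds over all complete CAT($\kappa$) spaces if and only if $\kappa\leqq-1/4$. For $-1/4<\kappa<0$ we construct worse examples, and we show that they are asymptotically extremal when the number of steps and the parameters are fixed and the initial distance tends to infinity.

*Keywords:* CAT($\kappa$) space; proximal point algorithm; resolvent; convex function; worst-case error.
*2020 MSC:* 52A41, 53C23, 90C25

## 1. Introduction

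Each step of the proximal point algorithm minimizes the sum of a convex function and a perturbation depending on the distance from the current point. In geodesic spaces, the perturbation is often chosen to match the curvature bound. We study how these two data determine the speed of the algorithm.

Let $X$ be a complete CAT(0) space, $f\colon X\to\,]-\infty,\infty]$ a proper lower semicontinuous convex function, and $\{\lambda_k\}$ a sequence of positive numbers. Given $x_1\in X$ and a perturbation $\varphi$, the algorithm is
$$x_{k+1}=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{\lambda_k}\varphi(d(y,x_k))\Big\}.\tag{1}$$
For $\varphi(t)=t^2$, Bačák [1] proved $\Delta$-convergence to a minimizer when one exists and $\sum_k\lambda_k=\infty$. In Euclidean spaces, the error estimate of Güler [9] has the following optimal form.

**Theorem 1.1** (Taylor, Hendrickx and Glineur [15])**.** *Let $X$ be a Euclidean space, $\varphi(t)=t^2$ and $u\in\operatorname{argmin}_Xf$. Then*
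$$f(x_{n+1})-f(u)\leqq\frac{d(x_1,u)^2}{2\sum_{k=1}^n\lambda_k},$$
*and equality occurs for a function of one real variable.*

Gu and Yang [8] proved the companion bound for the last subgradient, and a short proof of both bounds is given in [3]. Rates up to constant factors are known on Riemannian manifolds [12] and for powers of norms [5].

For negative curvature, the perturbation $\tanh t\sinh t$ was suggested by Espínola and Nicolae [7, Remark 3.9] and studied by Kajimura and Kimura [10, 11].

**Theorem 1.2** (Kajimura and Kimura [11])**.** *Let $X$ be a complete* CAT($-1$) *space, $\varphi(t)=\tanh t\sinh t$, $u\in\operatorname{argmin}_Xf$ and $\sum_k\lambda_k=\infty$. Then $\{x_n\}$ is $\Delta$-convergent to a minimizer, and*
$$f(x_{n+1})-f(u)\leqq\frac{2(\cosh d(x_1,u)-1)}{\sum_{k=1}^n\lambda_k}.$$

We determine how far this estimate can be improved. Fix $\varphi$, $n$ and $\lambda_1,\dots,\lambda_n$, and write $\kappa=-a^2$ with $a\geqq0$. For $D>0$, let $E_\kappa(D)$ be the supremum of $f(x_{n+1})-f(u)$ over all complete CAT($\kappa$) spaces, all $f$ as above, all $u\in\operatorname{argmin}_Xf$ and all $x_1$ with $d(x_1,u)\leqq D$. Put
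$$W(D)=\max_{c\geqq0}\;c\Big(D-\sum_{k=1}^n\psi(\lambda_kc)\Big),\qquad\psi=(\varphi')^{-1}.$$
This error is produced by a multiple of $d(u,\cdot)$, for which the iterates run along one geodesic. For $\varphi(t)=\tanh t\sinh t$ we prove the following.

- The identity $E_\kappa(D)=W(D)$ holds for all $n$, $\lambda_k$ and $D$ if and only if $\kappa\leqq-1/4$ (Corollary 5.2).
- If $\kappa<0$ and $n,\lambda_1,\dots,\lambda_n$ are fixed, then as $D\to\infty$,
$$E_\kappa(D)\sim\frac{n}{2e(\lambda_1\cdots\lambda_n)^{1/n}}\exp\frac{D+\delta_n}{n},\qquad\delta_n=\frac1a\sum_{k=1}^{n-1}I(ka).\tag{2}$$
Here $I(p)=\log2+p\log p+(1-p)\log(1-p)$ for $0<p<1/2$, and $I(p)=0$ for $p\geqq1/2$. Thus the $k$th term appears exactly when $\kappa>-1/(4k^2)$ (Theorem 5.3).
- If $-1/4<\kappa<0$, then $E_\kappa(D)\leqq W(D+80/|\kappa|)$ for all $n$, $\lambda_k$ and $D$. The order $1/|\kappa|$ of the shift is optimal as $\kappa\uparrow0$ (Theorem 5.4).
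- If $\kappa=0$ and $n,\lambda_1,\dots,\lambda_n$ are fixed, then $\log E_0(D)\sim D/\sqrt n$ as $D\to\infty$ (Theorem 5.5).

For example, let $\lambda_k=1$ and $D\to\infty$. Then the bound in Theorem 1.2 is asymptotic to $e^D/n$, while the true worst case is asymptotic to $ne^{D/n}/(2e)$. The number $-1/4$ comes from a criterion for all perturbations in the sense of Section 2: for $a>0$, the identity $E_\kappa=W$ always holds if and only if $\varphi'(t)/(e^{2at}-1)$ is nonincreasing (Theorem 5.1). We know of no earlier exact $n$-step error bound for a nonquadratic perturbation of this class.

Section 2 fixes the notation. Section 3 contains the estimates behind the upper bounds, and Section 4 contains the examples. The main theorems are proved in Section 5.

## 2. Preliminaries

Throughout, $\kappa=-a^2$ with $a\geqq0$, and $M_\kappa^m$ is the complete simply connected $m$-dimensional manifold of constant curvature $\kappa$. A geodesic space is CAT($\kappa$) if distances between points of any geodesic triangle do not exceed the corresponding distances in its comparison triangle in $M_\kappa^2$. Such a space is CAT(0). Hence the segment $[x,y]$ is unique, the metric is jointly convex, and metric projections onto nonempty complete convex subsets are nonexpansive [4, Chapter II.2]. A function is convex if it is convex along every geodesic.

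A *perturbation* is a $C^1$ function $\varphi$ on $[0,\infty[$ such that $\varphi(0)=0$ and $\varphi'$ is an increasing bijection of $[0,\infty[$. We write $\psi=(\varphi')^{-1}$. The function $\varphi(t)=\tanh t\sinh t=\cosh t-1/\cosh t$ is a perturbation, and it satisfies
$$\frac{\varphi'(t)}{e^t-1}=\frac{1+e^{-t}}2\Big(1+\frac1{\cosh^2t}\Big).\tag{3}$$
The right-hand side decreases to $1/2$.

On a complete CAT(0) space, a proper lower semicontinuous convex function is bounded below by an affine function of $d(x,\cdot)$, and it has a minimizer if it is coercive [2, Section 2.2]. Hence $f+\varphi(d(x,\cdot))/\lambda$ has a minimizer for all $x\in X$ and $\lambda>0$. Two distinct minimizers would be equidistant from $x$ by the strict convexity of $\varphi$, and their midpoint would be closer to $x$. So the minimizer is unique, and we denote it by $R_\lambda x$.

We need a limiting form of the hyperbolic Ptolemy inequality of Valentine [16].

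**Lemma 2.1.** *Let $X$ be a* CAT($\kappa$) *space with $a>0$, and put $\varrho(x,y)=\sinh(a\,d(x,y)/2)$. Then, for all $x,y,z,u\in X$,*
$$\varrho(x,z)e^{a\,d(y,u)/2}\leqq\varrho(x,y)e^{a\,d(z,u)/2}+\varrho(y,z)e^{a\,d(x,u)/2}.$$

*Proof.* In the Poincaré disc model of $M_\kappa^2$ we have $\varrho(x,y)=|x-y|/\sqrt{(1-|x|^2)(1-|y|^2)}$. The Euclidean Ptolemy inequality therefore gives
$$\varrho(x,z)\varrho(y,w)\leqq\varrho(x,y)\varrho(z,w)+\varrho(y,z)\varrho(x,w).$$
For every quadrilateral in a CAT($\kappa$) space, there is one in $M_\kappa^2$ with the same sides and with diagonals at least as long [4, II.1.11]. So this inequality holds in all CAT($\kappa$) spaces. Attach a half-line to $X$ at $u$, which preserves the CAT($\kappa$) property [4, II.11.1], and let $w$ tend to infinity along it. □

## 3. Fundamental properties of the iterates

In this section, $X$ is a complete CAT($\kappa$) space, $f$ is proper, lower semicontinuous and convex, and $\varphi$ is any perturbation.

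**Lemma 3.1.** *Let $x,y\in X$, $\lambda>0$, $s=d(x,y)$ and $g=\varphi'(s)/\lambda$. Then $y=R_\lambda x$ if and only if*
$$f(y)+gs\leqq f(z)+g\,d(x,z)\quad\text{for all }z\in X.\tag{4}$$

*Proof.* Let $y=R_\lambda x$ and $f(z)<\infty$. Comparing $y$ with the points of $[y,z]$ and using convexity, we get
$$0\leqq t(f(z)-f(y))+\frac1\lambda\big(\varphi(s+t(d(x,z)-s))-\varphi(s)\big)$$
for $0<t<1$. Dividing by $t$ and letting $t\downarrow0$ gives (4). The converse follows from $\varphi(d(x,z))\geqq\varphi(s)+\lambda g(d(x,z)-s)$. □

**Lemma 3.2.** *Let $y=R_\lambda x\ne x$, and let $s,g$ be as above. For $z\neq y$ with $f(z)<\infty$, put $b=d(y,z)$ and $\rho=(f(y)-f(z))/(gb)$. Then*
$$\begin{aligned}\cosh(a\,d(x,z))&\geqq\cosh as\cosh ab+\rho\sinh as\sinh ab&&(a>0),\\ d(x,z)^2&\geqq s^2+b^2+2\rho sb&&(a=0).\end{aligned}$$

*Proof.* Let $\theta$ be the angle at $\bar y$ of the comparison triangle for $x,y,z$ in $M_\kappa^2$. Let $z_t\in[y,z]$ be at distance $t$ from $y$. Then $d(x,z_t)\leqq s-t\cos\theta+o(t)$ and $f(z_t)\leqq f(y)-\rho gt$. Hence (4) implies $-\cos\theta\geqq\rho$, and the law of cosines gives the result. □

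For the Euclidean ball-proximal method, Richtárik and Li [14, Theorem 2.3 and Proposition 2.6] use the corresponding inequalities, with $z$ a minimizer or the next iterate. We make the same two choices.

Let $x_1,\dots,x_{n+1}$ satisfy (1), and let $u\in\operatorname{argmin}_Xf$. From now on we write
$$s_k=d(x_k,x_{k+1}),\qquad g_k=\frac{\varphi'(s_k)}{\lambda_k},\qquad d_k=d(x_k,u),\qquad F_k=f(x_k)-f(u).$$
If some $s_k$ vanishes, then $x_k$ is a minimizer by (4), and $s_n=g_n=F_{n+1}=0$. For the rest of this section we assume that all $s_k$ are positive. Then
$$F_k-F_{k+1}\geqq g_ks_k,\qquad g_1\geqq\dots\geqq g_n,\qquad d_n\geqq s_n+\frac{F_{n+1}}{g_n},\qquad d_{n+1}\geqq\frac{F_{n+1}}{g_n}.\tag{5}$$
The first inequality is (4) with $z=x_k$. Taking $z=x_{k+2}$ gives $g_{k+1}s_{k+1}\leqq F_{k+1}-F_{k+2}\leqq g_ks_{k+1}$. The last two follow by taking $k=n$ and $z=u$. Also, $\{d_k\}$ is nonincreasing by Lemma 3.2 with $z=u$.

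For $s>0$ and $0<r\leqq1$, put
$$B_a(s,r)=\frac1a\log(\cosh as+r\sinh as)\quad(a>0),\qquad B_0(s,r)=rs.$$

**Lemma 3.3.** *Let $1\leqq k\leqq n$, $0<c\leqq g_k$, $L\geqq0$ and $\sigma=\psi(\lambda_kc)$. Suppose that $\sigma\leqq B_a(s_k,c/g_k)$. If $d_{k+1}\geqq L$ and $F_{k+1}\geqq cL$, then $d_k\geqq L+\sigma$ and $F_k\geqq c(L+\sigma)$.*

*Proof.* Put $s=s_k$ and $r=c/g_k$. Since $\sigma\leqq s$, the bound on $F_k$ follows from (5). If $d_{k+1}=0$, then $L=0$ and $d_k=s\geqq\sigma$. Otherwise we apply Lemma 3.2 with $z=u$. For $a>0$, since $(\sinh ab)/b$ increases with $b$, we obtain
$$\begin{aligned}\cosh ad_k&\geqq\cosh as\cosh aL+r\sinh as\sinh aL\\&=e^{-aL}\cosh as+e^{aB_a(s,r)}\sinh aL\\&\geqq e^{-aL}\cosh a\sigma+e^{a\sigma}\sinh aL=\cosh a(L+\sigma).\end{aligned}$$
For $a=0$, we obtain $d_k^2\geqq s^2+L^2+2rsL\geqq(L+\sigma)^2$. □

The next theorem compares the length of the path of iterates with the distance between its ends. For Lipschitz functions on Gromov hyperbolic spaces, Ohta [13, Theorem 1.1] bounds the loss in each step by a constant. Our bound on the total loss depends only on $a$ and a ratio of slopes.

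**Theorem 3.4.** *Suppose that $a>0$ and $F_{n+1}>0$. Put $s_{n+1}=d_{n+1}$ and $g_{n+1}=F_{n+1}/d_{n+1}$. Then*
$$\sum_{k=1}^{n+1}s_k\leqq d_1+\frac{56}a\log\frac{g_1}{g_{n+1}}.$$

*Proof.* Replacing $d$ by $ad$ and $\varphi(t)$ by $\varphi(t/a)$, we may assume that $a=1$. Put $x_{n+2}=u$, $\ell=\sum_{k=1}^{n+1}s_k$ and $\Gamma=\log(g_1/g_{n+1})$. The first two relations in (5) then extend to the index $n+1$.

Let $p\colon[0,\ell]\to X$ run with unit speed along the broken geodesic through $x_{n+2},x_{n+1},\dots,x_1$. Let $\gamma$ be a nondecreasing function on $[0,\ell]$ which equals $\log g_k$ inside the parameter interval of $[x_{k+1},x_k]$ and satisfies $\gamma(\ell)-\gamma(0)=\Gamma$.

For $k\leqq n$, $z\in[x_k,x_{k+1}]$ and $w\in X$, (4) and the triangle inequality give
$$f(x_{k+1})-f(w)\leqq g_k\big(d(z,w)-d(z,x_{k+1})\big).\tag{6}$$
Thus $x_{k+1}$ is the projection of $z$ onto $\{f\leqq f(x_{k+1})\}$, so $d(z,u)\geqq d_{k+1}$. The function $h(t)=d(p(t),u)$ is convex on each segment, and it follows that $h$ is nondecreasing.

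We next show that
$$d(p(t),p(t'))\geqq(t'-t)e^{\gamma(t)-\gamma(t')}\qquad(t<t').\tag{7}$$
This is clear within one segment. Otherwise let $z=p(t')\in[x_k,x_{k+1}]$ and $w=p(t)\in[x_j,x_{j+1}]$ with $k<j$, where the parameter intervals of both segments meet $]t,t'[$. By (5) and the convexity of $f$ on $[x_j,x_{j+1}]$,
$$f(x_{k+1})-f(w)\geqq g_j\big(t'-t-d(z,x_{k+1})\big).$$
Together with (6), this gives $g_kd(z,w)\geqq g_j(t'-t)$, and (7) follows.

If $\ell\leqq2$, then (7) yields $\ell-d_1\leqq2\Gamma$. Otherwise put $N=\lfloor\ell\rfloor$ and $R=\ell/N\in[1,3/2]$. Define
$$\begin{aligned}\beta_i&=R-h(iR)+h((i-1)R)\in[0,R]&&(1\leqq i\leqq N),\\ \eta_i&=\gamma((i+1)R)-\gamma((i-1)R)&&(1\leqq i<N).\end{aligned}$$
Then $\sum\beta_i=\ell-d_1$ and $\sum\eta_i\leqq2\Gamma$. Apply Lemma 2.1 to $p((i+1)R)$, $p(iR)$, $p((i-1)R)$ and $u$. By (7),
$$\sinh(Re^{-\eta_i})\leqq\sinh(R/2)\big(e^{(R-\beta_{i+1})/2}+e^{(\beta_i-R)/2}\big).$$
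Subtract this from $\sinh R=\sinh(R/2)(e^{R/2}+e^{-R/2})$ and put $w_i=1-e^{-\beta_i/2}$. We get
$$\sinh(R/2)\big(e^{R/2}w_{i+1}-e^{(\beta_i-R)/2}w_i\big)\leqq\sinh R-\sinh(Re^{-\eta_i})\leqq\eta_iR\cosh R.$$
Since $\beta_i\leqq R$, it follows that
$$w_{i+1}\leqq e^{-R/2}w_i+R\,\frac{1+e^{-2R}}{1-e^{-R}}\,\eta_i\leqq\frac58w_i+3\eta_i.$$
Moreover, $w_1\leqq\beta_1/2\leqq\Gamma$ by (7). Summing gives $\sum w_i\leqq56\Gamma/3$. Finally, $\beta\leqq3(1-e^{-\beta/2})$ on $[0,3/2]$, so $\sum\beta_i\leqq56\Gamma$. □

## 4. Construction of convex functions

In this section, we realize every positive nonincreasing sequence $g_1,\dots,g_n$ in a model space. In hyperbolic spaces, the usual subgradient inequalities do not ensure that given data come from a convex function [6, Section 8]. We therefore build the function one dimension at a time, using the classical infimal formula for Lipschitz extension. Put
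$$H(l)=\begin{pmatrix}\cosh al&\sinh al\\ \sinh al&\cosh al\end{pmatrix},\qquad P(r)=\begin{pmatrix}1&0\\0&r\end{pmatrix}.$$

**Theorem 4.1.** *Let $\varphi$ be a perturbation, $\lambda_1,\dots,\lambda_n>0$, $g_1\geqq\dots\geqq g_n>0$ and $t>0$. Put $s_k=\psi(\lambda_kg_k)$ and $l_n=s_n+t$, and for $k<n$ put $l_k=s_k$ and $r_k=g_{k+1}/g_k$. Let $m\geqq2$ be at least the number of distinct values among the $g_k$.*

*Then there are a Lipschitz convex function $f$ on $M_\kappa^m$ with a unique minimizer $u$, and a point $x_1$, such that the iterates* (1) *satisfy $f(x_{n+1})-f(u)=g_nt$ and*
$$\cosh(a\,d(x_1,u))=\big(H(l_1)P(r_1)H(l_2)\cdots P(r_{n-1})H(l_n)\big)_{11}\qquad(a>0),\tag{8}$$
$$d(x_1,u)^2=\sum_{k=1}^nl_k^2+2\sum_{k<j}\frac{g_j}{g_k}l_kl_j\qquad(a=0).\tag{9}$$

*Proof.* For $k=n,n-1,\dots,1$ we construct a point $x_k$, a complete totally geodesic submanifold $S_k$ containing $u,x_k,\dots,x_{n+1}$, and a convex $g_k$-Lipschitz function $f_k$ on $M_\kappa^m$, such that
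$$d(x_k,x_{k+1})=s_k,\qquad f_k(x_k)=f_k(x_{k+1})+g_ks_k.\tag{10}$$
The dimension of $S_k$ will be the number of distinct values among $g_k,\dots,g_n$.

Let $S_n$ be a geodesic line through a point $u$. On one of its rays from $u$, take $x_{n+1}$ and $x_n$ at distances $t$ and $l_n$ from $u$. Put $f_n=g_nd(u,\cdot)$.

Suppose that the objects with index $k+1$ have been constructed. Let $y=x_{k+1}$, and let $v$ be the gradient of $d(x_{k+2},\cdot)$ at $y$. We have
$$f_{k+1}\leqq f_{k+1}(x_{k+2})+g_{k+1}d(x_{k+2},\cdot),$$
with equality at $y$. Hence the directional derivatives satisfy $f_{k+1}'(y;w)\leqq g_{k+1}\langle v,w\rangle$ for all $w$. Convexity gives $f'_{k+1}(y;w)\geqq-f'_{k+1}(y;-w)$, so equality holds for all $w$.

If $r_k<1$, let $\nu$ be a unit normal vector to $S_{k+1}$ at $y$. If $r_k=1$, let $\nu=0$. Define
$$v'=r_kv+\sqrt{1-r_k^2}\,\nu,\qquad x_k=\exp_y(s_kv'),\qquad S_k=\exp_y(T_yS_{k+1}+\mathbb R\nu),$$
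$$f_k(x)=\inf_{z\in S_{k+1}}\{f_{k+1}(z)+g_kd(x,z)\}.$$
Since $g_k\geqq g_{k+1}$, we have $f_k\geqq f_{k+1}$, with equality on $S_{k+1}$. The function $f_k$ is $g_k$-Lipschitz, and it is convex by the joint convexity of $d$. In each direction $w\in T_yS_{k+1}$, the convex function $f_{k+1}+g_kd(x_k,\cdot)$ has derivative
$$g_{k+1}\langle v,w\rangle-g_k\langle v',w\rangle=0.$$
So the infimum defining $f_k(x_k)$ is attained at $y$, and (10) holds.

Put $f=f_1$. Then $f\geqq f_k$, with equality on $S_k$, for every $k$. In particular, $u$ is the unique minimizer and $f(x_{n+1})-f(u)=g_nt$. For every $z$,
$$f(z)+g_kd(x_k,z)\geqq f_k(z)+g_kd(x_k,z)\geqq f_k(x_k)=f(x_{k+1})+g_ks_k.$$
By Lemma 3.1, $x_{k+1}=R_{\lambda_k}x_k$.

It remains to compute $d(x_1,u)$. For $a>0$, follow $\chi=\cosh(a\,d(u,\cdot))$ with unit speed along the broken geodesic through $u,x_n,\dots,x_1$. The vector $(\chi,\chi'/a)^{\mathsf T}$ starts at $(1,0)^{\mathsf T}$. Since $\chi''=a^2\chi$ along geodesics, a segment of length $l$ multiplies it by $H(l)$. At $x_{k+1}$ the velocity changes from $v$ to $v'$, and the gradient of $\chi$ is tangent to $S_{k+1}$. Hence the corner multiplies the vector by $P(r_k)$. This proves (8).

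For $a=0$, the unit vectors $v_k=(x_k-x_{k+1})/s_k$ satisfy $\langle v_k,v_j\rangle=r_k\langle v_{k+1},v_j\rangle$ for $k<j$, so $\langle v_k,v_j\rangle=g_j/g_k$. Since $x_1-u=\sum l_kv_k$, we obtain (9). □

## 5. The worst-case error of the proximal point algorithm

We first note that
$$E_\kappa(D)\geqq W(D)\tag{11}$$
for every perturbation, by the analogue of the one-dimensional example in [15]. Take any two points $x_1,u$ at distance $D$ in a complete CAT($\kappa$) space. Let $c$ attain the maximum $W(D)>0$, and put $f=c\,d(u,\cdot)$. Since $\sum_k\psi(\lambda_kc)<D$, Lemma 3.1 shows that the $k$th step moves a distance $\psi(\lambda_kc)$ toward $u$. The final error is therefore $W(D)$.

**Theorem 5.1.** *Let $\varphi$ be a perturbation and $\kappa=-a^2\leqq0$. The following are equivalent:*

(i) *$\varphi'(t)/(e^{2at}-1)$ is nonincreasing on $]0,\infty[$, where for $a=0$ this quotient is replaced by $\varphi'(t)/t$;*

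(ii) *in every complete* CAT($\kappa$) *space, for all $f$, $u$, $x_1$, $n$ and $\lambda_k$ as above,*
$$F_{n+1}\leqq g_n\Big(d_1-\sum_{k=1}^n\psi(\lambda_kg_n)\Big);$$

(iii) *$E_\kappa(D)=W(D)$ for all $n$, $\lambda_k$ and $D$;*

(iv) *$F_{n+1}\leqq W(d_1)$ for all $n$, $\lambda_k$, all Lipschitz convex functions on $M_\kappa^2$, all minimizers $u$ and all $x_1\neq u$.*

*Proof.* We first show that (i) implies (ii). We may assume that all $s_k$ are positive. Let $0<\sigma\leqq s$ and $r=\varphi'(\sigma)/\varphi'(s)$. If $a>0$, then (i) gives $r\geqq(e^{2a\sigma}-1)/(e^{2as}-1)$, and hence
$$\cosh as+r\sinh as\geqq\frac{e^{as}+e^{2a\sigma-as}}2\geqq e^{a\sigma}.$$
If $a=0$, then (i) gives $rs\geqq\sigma$. In both cases $B_a(s,r)\geqq\sigma$. By (5), we can therefore apply Lemma 3.3 with $c=g_n$ for $k=n,\dots,1$, starting from $L=F_{n+1}/g_n$. This gives (ii).

By (11), (ii) implies (iii). Clearly (iii) implies (iv).

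Suppose now that (i) fails. We claim that there are $0<\sigma<s$ such that
$$B_a(s,r)<\sigma,\qquad r=\varphi'(\sigma)/\varphi'(s).$$
For $a=0$ this is immediate. If it were false for some $a>0$, we would have
$$\frac{\varphi'(\sigma)}{\varphi'(s)}\geqq1-\frac{e^{as}-e^{a\sigma}}{\sinh as}\qquad(0<\sigma<s).$$
Letting $\sigma\uparrow s$, we see that the upper left Dini derivative of $\log\varphi'$ at $s$ would be at most $ae^{as}/\sinh as$. This is the derivative of $\log(e^{2as}-1)$. A continuous function whose upper left Dini derivative is everywhere nonpositive is nonincreasing, so (i) would hold. This proves the claim. Fix such $\sigma,s$, and fix $\sigma'$ with $B_a(s,r)<\sigma'<\sigma$.

The function $V(\tau)=\max_{c\geqq0}c(\tau-\psi(c))$ is positive and convex for $\tau>0$, and each maximizing $c$ is a subgradient of $V$ at $\tau$. Choose $\tau>0$ at which $V$ is differentiable. Then the maximizer $\mu$ is unique and positive. Hence $A(c)=c(\tau-\psi(\mu c))$ attains its maximum only at $c=1$, and $A(1)>0$.

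For $N\in\mathbb N$, apply Theorem 4.1 with $m=2$, $n=N+1$ and
$$\lambda_1=\varphi'(\sigma),\quad\lambda_2=\dots=\lambda_n=\mu,\quad g_1=1/r,\quad g_2=\dots=g_n=1,\quad t=NA(1).$$
Then $F_{n+1}=NA(1)$, $l_1=s$ and $l_2+\dots+l_n=N\tau$. Formulas (8) and (9) become
$$\cosh ad_1=\cosh as\cosh aN\tau+r\sinh as\sinh aN\tau,\qquad d_1^2=s^2+N^2\tau^2+2rsN\tau,$$
respectively. In both cases $d_1-N\tau\to B_a(s,r)$ as $N\to\infty$. So, for large $N$,
$$W(d_1)-F_{n+1}\leqq\max_{c\geqq0}\big\{N(A(c)-A(1))+c(\sigma'-\psi(\lambda_1c))\big\}.$$
The second term is bounded above, and it is negative in a neighborhood of $c=1$. Outside this neighborhood, $A(c)-A(1)$ is bounded above by a negative constant, since $A(c)\to-\infty$ as $c\to\infty$. Hence the maximum is negative for large $N$, and (iv) fails. □

For $\varphi(t)=t^2$, condition (i) holds with $a=0$. Then (iii) is the bound of Theorem 1.1 and (ii) contains the bound $g_n\leqq2d_1/\sum\lambda_k$ of [8], both in every complete CAT(0) space. For the perturbation of Theorem 1.2, we obtain the following.

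**Corollary 5.2.** *Let $\varphi(t)=\tanh t\sinh t$ and $\kappa\leqq0$. Then $E_\kappa(D)=W(D)$ for all $n$, $\lambda_k$ and $D$ if and only if $\kappa\leqq-1/4$. In particular, in a complete* CAT($-1$) *space,*
$$f(x_{n+1})-f(u)\leqq W(d(x_1,u))$$
*for every minimizer $u\ne x_1$. For any given $x_1\neq u$ and $\lambda_1,\dots,\lambda_n$, equality holds for a multiple of $d(u,\cdot)$.*

*Proof.* If $2a\geqq1$, then $(e^t-1)/(e^{2at}-1)$ is nonincreasing, by the convexity of $y\mapsto y^{2a}$. So (3) gives condition (i) of Theorem 5.1. If $2a<1$, the quotient in (i) tends to infinity. The equality case was shown after (11). □

We next measure the failure above the critical curvature.

**Theorem 5.3.** *Let $\varphi(t)=\tanh t\sinh t$ and $\kappa<0$, and fix $n$ and $\lambda_1,\dots,\lambda_n$. Then* (2) *holds as $D\to\infty$. In particular, $E_\kappa(D)/W(D)\to e^{\delta_n/n}$, and this limit exceeds $1$ if and only if $n\geqq2$ and $\kappa>-1/4$.*

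*Proof.* Differentiation shows that
$$\min_{0<r\leqq1}\Big\{\frac1a\log\frac{1+r}2-k\log r\Big\}=-\frac{I(ka)}a.\tag{12}$$
The minimum is attained at $r=ka/(1-ka)$ if $ka<1/2$, and at $r=1$ otherwise.

Put $\bar\lambda=(\lambda_1\cdots\lambda_n)^{1/n}$ and $r_k=g_{k+1}/g_k$. By (3), $\psi(c)=\log(2c)+o(1)$ as $c\to\infty$. Hence
$$\sum_{k=1}^ns_k=n\log(2\bar\lambda g_n)-\sum_{k=1}^{n-1}k\log r_k+o(1)\tag{13}$$
as $g_n\to\infty$, uniformly in $r_k\in\,]0,1]$.

We first prove the lower bound. In Theorem 4.1, let the $r_k$ be the minimizers in (12), let $t=n$, and let $g_n\to\infty$. All entries of $2e^{-al}H(l)$ tend to $1$ as $l\to\infty$. Thus (8), (12) and (13) give
$$d_1=n+\sum_{k=1}^ns_k+\frac1a\sum_{k=1}^{n-1}\log\frac{1+r_k}2+o(1)=n\log(2e\bar\lambda g_n)-\delta_n+o(1).$$
The error is $ng_n$. Since $d_1$ depends continuously on $g_n$, it takes every sufficiently large value $D$. This proves the lower bound in (2).

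For the upper bound, it suffices to consider iterates with $d_1\leqq D$ and $F_{n+1}\geqq D^2$. By (5), they satisfy $g_n\geqq D$. Hence all $s_k$ tend to infinity with $D$, and the terms $o(1)$ below are uniform over these iterates.

Let $k<n$. In Lemma 3.2 with $x=x_k$ and $z=x_{k+2}$, we have $\rho\geqq r_k$ by (5). Therefore
$$\cosh(a\,d(x_k,x_{k+2}))-1\geqq\frac{1+r_k}2\big(\cosh a(s_k+s_{k+1})-1\big),$$
and so
$$\sinh\frac{a\,d(x_k,x_{k+2})}2\geqq\sqrt{\frac{1+r_k}2}\;e^{as_k/2}\sinh\frac{as_{k+1}}2.$$
Applying Lemma 2.1 to $x_k,x_{k+1},x_{k+2},u$ and using $d_{k+2}\leqq d_{k+1}$, we get
$$e^{a(d_k-d_{k+1}-s_k)/2}\geqq\sqrt{\frac{1+r_k}2}-\frac1{2\sinh(as_{k+1}/2)}.$$
The square root is at least $1/\sqrt2$, so
$$d_k-d_{k+1}\geqq s_k+\frac1a\log\frac{1+r_k}2-o(1).$$
Add these inequalities to $d_n\geqq s_n+F_{n+1}/g_n$. By (12) and (13),
$$D+\delta_n+o(1)\geqq n\log(2\bar\lambda g_n)+\frac{F_{n+1}}{g_n}\geqq n\log\frac{2e\bar\lambda F_{n+1}}n,$$
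where the last step minimizes over $g_n>0$. This proves (2). The statement about $E_\kappa/W$ follows because $W=E_{-1}$. □

In these asymptotically extremal examples, the path turns at $x_{k+1}$, where $k<n$, exactly when $\kappa>-1/(4k^2)$. The next theorem bounds the effect of turning uniformly in all the data.

**Theorem 5.4.** *Let $\varphi(t)=\tanh t\sinh t$ and $-1/4<\kappa<0$. Then*
$$W(D)\leqq E_\kappa(D)\leqq W\Big(D+\frac{80}{|\kappa|}\Big)$$
*for all $n$, $\lambda_k$ and $D$. If the same holds with a number $\delta(\kappa)$ in place of $80/|\kappa|$, then*
$$\liminf_{\kappa\uparrow0}|\kappa|\,\delta(\kappa)\geqq\frac{\log2}2-\frac14>0.$$

*Proof.* Let $0<\sigma<s$, and suppose that $r=\varphi'(\sigma)/\varphi'(s)\leqq4^{-1/a}$. We claim that $\sigma\leqq B_a(s,r)$. By (3), $e^\sigma\leqq1+r(e^s-1)$. We use $(1+x)^a\leqq1+ax$ for $x\geqq0$. If $re^s\leqq a$, then
$$e^{a\sigma}\leqq1+ar\Big(s+\frac{s^2e^s}2\Big)\leqq1+ars+\frac{a^2s^2}2\leqq\cosh as+r\sinh as.$$
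If $re^s>a$, then $e^\sigma\leqq(1+1/a)re^s$, and hence $e^{a\sigma}\leqq2r^ae^{as}\leqq e^{as}/2\leqq\cosh as$. This proves the claim.

Now consider iterates with $d_1\leqq D$ and $F_{n+1}>0$. In the notation of Theorem 3.4, put $c=g_{n+1}$, and let $j\leqq n+1$ be the least index with $g_j\leqq4^{1/a}c$. Applying Theorem 3.4 to the iterates starting from $x_j$, we get
$$d_j\geqq\sum_{k=j}^{n+1}s_k-\frac{56\log4}{a^2}\geqq d_{n+1}+\sum_{k=j}^n\psi(\lambda_kc)-\frac{80}{a^2};$$
for $j=n+1$ this is trivial. Also, $F_j\geqq c\sum_{k=j}^{n+1}s_k\geqq cd_j$ by (5). By the claim, Lemma 3.3 applies for $k=j-1,\dots,1$, starting from $L=d_j$. It gives $d_1\geqq d_j+\sum_{k<j}\psi(\lambda_kc)$. Therefore
$$F_{n+1}=cd_{n+1}\leqq c\Big(D+\frac{80}{a^2}-\sum_{k=1}^n\psi(\lambda_kc)\Big)\leqq W\Big(D+\frac{80}{a^2}\Big).$$
The lower bound on $E_\kappa(D)$ is (11).

Finally, Theorem 5.3 forces $\delta(\kappa)\geqq\delta_n$ for every $n$. Hence $|\kappa|\delta(\kappa)\geqq a\sum_{k\geqq1}I(ka)$. As $a\downarrow0$, this Riemann sum tends to $\int_0^{1/2}I(p)\,dp=(\log2)/2-1/4$. □

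At curvature zero no finite shift suffices, because the exponent itself changes when $n\geqq2$.

**Theorem 5.5.** *For every perturbation, $E_0(D)$ is the supremum of $g_nt$ over all $g_1\geqq\dots\geqq g_n>0$ and $t>0$ for which the right-hand side of* (9) *is at most $D^2$. If $\varphi(t)=\tanh t\sinh t$ and $n,\lambda_1,\dots,\lambda_n$ are fixed, then*
$$\lim_{D\to\infty}\frac{\log E_0(D)}D=\frac1{\sqrt n}.$$

*Proof.* By Theorem 4.1, $E_0(D)$ is at least this supremum. Conversely, consider iterates with $F_{n+1}>0$. Put $t=F_{n+1}/g_n$ and define $l_k$ as in Theorem 4.1. By (5), $d_n\geqq l_n$ and $F_{k+1}\geqq\sum_{j>k}g_jl_j$ for $k<n$. Lemma 3.2 gives
$$d_k^2\geqq d_{k+1}^2+l_k^2+2\sum_{j>k}\frac{g_j}{g_k}l_kl_j\qquad(k<n).$$
Summing shows that the right-hand side of (9) is at most $d_1^2$. This proves the first assertion.

Now let $\varphi(t)=\tanh t\sinh t$. The constraint implies $t\leqq D$ and $s_k\leqq D/\sqrt n$ for some $k$. Hence $g_nt\leqq D\varphi'(D/\sqrt n)/\min_k\lambda_k$, and the upper limit is at most $1/\sqrt n$.

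For the lower limit, fix $0<r<1$ and take $t=1$, $g_k=r^{k-n}g$ and $\log g=D/\sqrt{n+2n^2r}$. Then $l_k=\log g+O(1)$. So the right-hand side of (9) is at most $(n+n^2r)(\log g+O(1))^2$, which is less than $D^2$ for large $D$. Thus the lower limit is at least $1/\sqrt{n+2n^2r}$, and we let $r\downarrow0$. □

We close with the family by which [11] unifies the quadratic and hyperbolic algorithms. Put $\varphi_0(t)=t^2$, and put $\varphi_{\kappa'}(t)=b^{-2}\tanh(bt)\sinh(bt)$ for $\kappa'=-b^2$ with $b>0$. In [11], the index $\kappa'$ equals the curvature bound of the space. The exact error formula needs only a quarter of that curvature.

**Corollary 5.6.** *Let $\kappa,\kappa'\leqq0$ and $\varphi=\varphi_{\kappa'}$. Then $E_\kappa(D)=W(D)$ for all $n$, $\lambda_k$ and $D$ if and only if $\kappa\leqq\kappa'/4$.*

*Proof.* For $\kappa'=0$, condition (i) of Theorem 5.1 holds for every $a\geqq0$. For $\kappa'<0$, the proof of Corollary 5.2 with $bt$ in place of $t$ shows that it holds exactly when $2a\geqq b$. □
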